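# The Regret Exponents of Reward Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in average-reward Markov decision processes with probabilistic reward machines, allowing tasks with steps that cannot be undone. We determine which minimax regret rates can occur. Consider any class of such processes whose unknown transition distributions range independently over polytopes, with nonzero probabilities bounded below. Its minimax regret over $T$ steps is of order $T^\alpha$, up to a factor $\log^2T$, and $\alpha$ can be computed from the description of the class. The exponents that occur are exactly $1$ and the rational numbers in $[0,\frac25]\cup[\frac12,\frac23]$. All of them are attained by known deterministic machines in one environment with two unknown probabilities. Under the usual assumption of a communicating cross-product, only $0$ and $\frac12$ occur.

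## 1 Introduction

In many reinforcement learning (RL) tasks, the reward of an action depends on what happened earlier. A reward machine (RM) describes this dependence by a finite automaton that reads events and outputs rewards (Toro Icarte et al., 2022; Dohmen et al., 2022). A Markov decision process with a reward machine (MDPRM) is equivalent to an MDP on the cross-product of machine states and observations. This MDP is highly structured, since the observation dynamics are the same in every machine state.

Bourel et al. (2023, 2024) use this structure to obtain regret of order $\sqrt T$, with a smaller coefficient than generic algorithms achieve. They assume that the cross-product is communicating, so that every mistake can be repaired. This excludes any machine with an absorbing failure state, a resource that is spent once, or a binding choice.

Without structure, irreversible choices generally force linear regret, because the agent cannot evaluate an action before taking it. In an MDPRM it often can, by trying the action in a machine state where nothing is at stake. The shared dynamics therefore affect whether a task is learnable at all. In this paper we ask which tasks are learnable, and at which rates.

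### 1.1 Contributions

We prove that every class of MDPRMs, in the sense of Definition 1, has a rational minimax regret exponent (Theorem 1). The machine may be deterministic or probabilistic, known or unknown, and the supports of the transitions may be unknown. The set of exponents is exactly
$$
\mathcal E=\Big(\mathbb Q\cap\big([0,\tfrac25]\cup[\tfrac12,\tfrac23]\big)\Big)\cup\{1\}.
$$
Beyond rationality, this statement has three parts.

- If regret $o(T)$ is achievable, then so is $O(T^{2/3}\log T)$.
- If regret $o(\sqrt T)$ is achievable, then so is $O(T^{2/5}\log T)$.
- Every $\alpha\in\mathcal E$ is attained by a known deterministic machine, in a fixed environment with three observations and two actions (Theorem 5).

We give criteria that place a class in one of the three components of $\mathcal E$. We also show that communicating classes have exponent $0$ or $\frac12$ (Theorem 3), so all other exponents require irreversibility.

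### 1.2 Related Work

The closest work is that of Bourel et al. (2023, 2024), whose model we use. Lin and Zhang (2024) treat known probabilistic machines in the episodic setting. These papers prove $\sqrt T$ bounds, as do those on communicating and weakly communicating tabular MDPs (Jaksch et al., 2010; Fruit et al., 2018; Zamir et al., 2026). Plaut et al. (2025) handle irreversible dynamics with the help of a mentor.

Irreversibility has also been studied in verification. Křetínský et al. (2018) learn mean-payoff strategies given the supports and a lower bound on probabilities. Raskin and Sankur (2014) and Chatterjee et al. (2025) decide qualitative objectives for finite families of MDPs. Our fixed point over sets of plausible models follows their use of knowledge sets, revealing transitions and end components (de Alfaro, 1997). These works do not study regret rates.

Our theorem is analogous to the classification of finite partial monitoring games, whose exponents are $0,\frac12,\frac23$ and $1$ (Bartók et al., 2014). With infinitely many outcomes, every exponent in $[\frac12,1]$ occurs (Lattimore, 2022). Other exponents arise in batched bandits (Perchet et al., 2016), and Liu (2026) obtains rational exponents in adaptive linear-quadratic-Gaussian control. Foster et al. (2023) bound the regret of general model classes from both sides when the problem restarts in every round. To our knowledge, neither the set $\mathcal E$ nor its two gaps have appeared before.

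We borrow two further ideas. The use of semialgebraic geometry to obtain rational exponents goes back to Bewley and Kohlberg (1976). Our machines evaluate polynomials by tossing coins, as in Mossel and Peres (2005).

### 1.3 Organization

Section 2 defines the problem and Section 3 presents two algorithms. Section 4 states the classification and the upper bounds. Section 5 gives the lower bounds and the machines attaining each exponent. Section 6 concludes, and all proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Classes of MDPRMs

An MDPRM has finite sets of observations $\mathcal O$, actions $\mathcal A$ and machine states $\mathcal Q$, and a labeling function $L$ on $\mathcal O\times\mathcal A$. At time $t$ the agent sees $s_t=(q_t,o_t)$ and plays $a_t$, producing the label $\sigma_t=L(o_t,a_t)$. Then, independently,
$$
r_t\sim\nu(q_t,\sigma_t),\qquad o_{t+1}\sim P(\cdot|o_t,a_t),\qquad q_{t+1}\sim\tau(\cdot|q_t,\sigma_t).
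$$
Rewards lie in $[0,1]$. The agent knows $L$, $\nu$ and the initial state $s_1$.

The *rows* are the distributions $P(\cdot|o,a)$ and $\tau(\cdot|q,\sigma)$, with $\sigma$ in the range of $L$. A *model* $\theta\in\mathbb R^d$ lists the entries of all rows. Distances are measured in the supremum norm.

**Definition 1.** Let $p>0$. A *class* is a product $\Theta=\prod_i\Theta_i$ over the rows. Each $\Theta_i$ is a nonempty set of distributions whose nonzero entries are at least $p$, and its members with any given support form a convex polytope, possibly empty.

A row may thus be known, known up to intervals, or unknown together with its support. The bound $p$ takes the place of a diameter bound. It rules out transitions that affect the optimal gain but are too rare to occur.

A *cell* is a maximal set of models in $\Theta$ with the same supports. Cells are convex polytopes at distance at least $p$ from each other. Interiors, derivatives and Lebesgue measure on a polytope refer to its affine hull.

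Let $\mathcal S=\mathcal Q\times\mathcal O$, $S=|\mathcal S|$ and $Z=S|\mathcal A|$. A *pair* is $z=(s,a)$, and $z_t=(s_t,a_t)$. Its mean reward is $r(z)$. For $s=(q,o)$, the pair *uses* the two rows that appear in
$$
P_\theta\big((q',o')\,\big|\,z\big)=P(o'|o,a)\,\tau\big(q'|q,L(o,a)\big).
$$
Nonzero values of $P_\theta$ are at least $\kappa=p^2$. The letters $c,C$ denote positive constants that depend only on the class and may change between occurrences.

### 2.2 Regret Minimization in MDPRMs

A *policy* is a map $\pi:\mathcal S\to\mathcal A$, with gain $g^\pi_\theta(s)$. Some policy attains the optimal gain $g_\theta(s)=\max_\pi g^\pi_\theta(s)$ at all states simultaneously (Puterman, 1994, Chapter 9). Write $G(\theta)=g_\theta(s_1)$.

An *algorithm* $\mathbb A$ may be randomized and history-dependent, and it knows $T$. We define
$$
\mathfrak R_\theta(\mathbb A,T)=TG(\theta)-\mathbb E_\theta\sum_{t=1}^Tr_t,
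\qquad
\mathfrak R^\star(T)=\inf_{\mathbb A}\sup_{\theta\in\Theta}\mathfrak R_\theta(\mathbb A,T).
$$
Playing $z=(s,a)$ incurs a permanent loss $\Gamma_z$ and a temporary loss $\Delta_z$:
$$
\Gamma_z(\theta)=g_\theta(s)-P_\theta(\cdot|z)\,g_\theta,
\qquad
\Delta_z(\theta)=g_\theta(s)+h_\theta(s)-r(z)-P_\theta(\cdot|z)\,h_\theta .
$$
Here $h_\theta$ is the least nonnegative function on $\mathcal S$ that makes every $\Delta_z(\theta)$ nonnegative. We identify a recurrent class of a policy with its set of pairs.

**Lemma 1.** There is a constant $H$ such that the following hold for every $\theta\in\Theta$.

(a) The function $h_\theta$ exists and is at most $H$. Also $0\le\Gamma_z\le1$ and $0\le\Delta_z\le H+1$.

(b) Every algorithm satisfies
$$\Big|\mathfrak R_\theta(\mathbb A,T)-\mathbb E_\theta\sum_{t\le T}\big(\Delta_{z_t}+(T-t)\Gamma_{z_t}\big)\Big|\le H.$$

(c) The expected $T$-step reward of a policy $\pi$ is within $H$ of $Tg^\pi_\theta(s_1)$.

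(d) Let $K$ be a recurrent class with gain $g^K_\theta$. Then $\Gamma_z=0$ on $K$, and every state $s$ of $K$ satisfies $g_\theta(s)-g^K_\theta=\sum_{z\in K}\mu_z\Delta_z$ with weights $\mu_z\in[c,1]$.

## 3 Learning Algorithms for MDPRMs

An optimistic model may recommend an irreversible mistake. Our algorithms therefore play only pairs that are acceptable in every plausible model and that leave the agent able to continue learning.

### 3.1 Confidence Sets

A *box* is a nonempty intersection of $\Theta$ with a product of closed intervals. It is a product $B=\prod_iB_i$ over the rows. The *width* of a coordinate is the difference between its largest and smallest values on $B$. Let $\rho_z(B)$ be the largest width in the rows used by $z$, and let $\rho_K(B)=\max_{z\in K}\rho_z(B)$.

The set $B[z,s']=\{\theta\in B:P_\theta(s'|z)>0\}$ is empty or a box. The transition $z\to s'$ is *possible* on $B$ if this set is nonempty, and *sure* if it equals $B$. If $\rho_z(B)<p$, every possible transition of $z$ is sure.

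A *loop* of $B$ is a nonempty set $K$ of pairs with distinct states, whose sure transitions stay among those states and connect them strongly. In particular, a pair with no sure transition forms a loop by itself. A loop all of whose possible transitions are sure is a recurrent class in every model of $B$.

### 3.2 Plans and Winning Positions

A *rule* declares, for each box, which pairs are *safe* and which loops are *cheap*. Put
$$
\ell_z=\Delta_z+T\,\Gamma_z,\qquad w_K(B)=\max\{\rho_K(B)^2,1/T\}.
$$
We use two rules.

- **Budget rule**, with budget $R\ge1$. A pair is safe if $\sup_B\ell_z\le R$. A loop is cheap if $\sup_B\ell_z\le R\,w_K(B)$ for all $z\in K$.
- **Exact rule.** A pair is safe if $\Gamma_z$ vanishes on $B$. A loop is cheap if $\rho_K(B)>0$, or if $\Delta_z$ vanishes on $B$ for all $z\in K$.

Under the budget rule, the agent can afford to play a cheap loop until the box shrinks or time runs out. The exact rule treats learning as free and tolerates no permanent loss.

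A *position* $(s,B)$ consists of a state and a box. Let $V$ be a set of positions. A pair $z$ is *$V$-admissible* on $B$ if it is safe and $(s',B[z,s'])\in V$ for every possible transition $z\to s'$.

A *$V$-plan* at $(s,B)$ consists of a cheap loop and a simple path of sure transitions from $s$ to that loop, all of whose pairs are $V$-admissible. The path may be empty. Let $W_0$ contain all positions, and define
$$
W_{k+1}=\{(s,B):\text{for every box }B'\subseteq B\text{ there is a }W_k\text{-plan at }(s,B')\}.
$$

**Lemma 2.** Under either rule, the sets $W_k$ decrease, each is closed under passing to a smaller box, and $W_{S+1}=W_S$.

We write $W=W_S$ and call its members *winning*.

### 3.3 From Confidence Sets to Algorithms: SHRINK and FREEZE

Both algorithms require $(s_1,\Theta)\in W$ and start with $B=\Theta$. After every observed transition $z\to s'$ they replace $B$ by $B[z,s']$. They repeat the following episode.

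1. Choose a $W$-plan at the current position, with loop $K$.
2. Follow its path. End the episode if a transition deviates from the path.
3. Start a *run*: play $K$ for $\lceil C_1\delta^{-2}\log T\rceil$ steps, where $C_1$ is a large constant. End the episode if a transition that is not sure occurs.
4. If the run is completed, estimate each row used by $K$ by its empirical frequencies in the run, and update $B$.

**SHRINK** uses the budget rule and sets $\delta=\sqrt{w_K(B)}$ in each episode. Its update intersects $B$ with the intervals of radius $\delta/4$ around the estimates.

**FREEZE** uses the exact rule and a fixed $\delta<p$. If $\rho_K(B)=0$, its run continues until time $T$. Otherwise its update *freezes* each row $i$ used by $K$ that is not yet frozen. This replaces $B_i$ by one point, drawn uniformly from the members of $B_i$ at distance less than $\delta/2$ from the estimate.

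If $B$ becomes empty, the algorithm plays arbitrarily. Until then its position stays in $W$, by admissibility and Lemma 2, so a plan always exists.

## 4 Theoretical Regret Guarantees

### 4.1 Critical Budget, Solvability and Kinks

**Definition 2.** The *critical budget* $\Lambda(T)$ is the infimum of all $R\ge1$ for which $(s_1,\Theta)$ is winning under the budget rule. The class is *solvable* if $(s_1,\Theta)$ is winning under the exact rule. It *has a kink* if $G$ fails to be differentiable at some interior point of a cell.

The winning set grows with $R$. For $R\ge T(T+H+1)$ all pairs are safe and all loops are cheap. Some loop is always reachable by sure transitions, so $\Lambda(T)$ is finite.

### 4.2 Regret Bounds

**Theorem 1 (Classification).** Every class has a rational exponent $\alpha\in[0,1]$ such that, for all $T\ge2$,
$$
cT^\alpha-C\le\mathfrak R^\star(T)\le CT^\alpha\log^2T .
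$$

1. If the class is not solvable, then $\alpha=1$.
2. If it is solvable and has a kink, then $\frac12\le\alpha\le\frac23$.
3. If it is solvable and has no kink, then $\alpha\le\frac25$.

When the vertices of the polytopes and the mean rewards are rational, $\alpha$ is computable.

The upper bounds come from the two algorithms.

**Proposition 1.** With budget $2\Lambda(T)$, SHRINK has regret at most $C\Lambda(T)\log^2T$ in every model.

**Theorem 2.** In a solvable class, FREEZE with $\delta=\min\{T^{-1/3},p/2\}$ has regret at most $CT^{2/3}\log T$. If the class also has no kink, FREEZE with $\delta=\min\{T^{-1/5},p/2\}$ has regret at most $CT^{2/5}\log T$.

**Theorem 3.** Suppose that every model of the class has a communicating cross-product. Then $\alpha=\frac12$ if the class has a kink, and $\alpha=0$ otherwise.

### 4.3 Discussion

The gap $(\frac23,1)$ comes from the independence of the rows. Replacing a learned row by an estimate of accuracy $\delta$ gives another model of the class. A decision that is exactly right in that model loses $O(\delta)$ per step in the true one. Balancing $T\delta$ against the sampling cost $\delta^{-2}$ gives $T^{2/3}$.

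The gap $(\frac25,\frac12)$ comes from parity. Where one policy overtakes another, the difference of their gains changes sign, so it vanishes to odd order. Order one is a kink and forces regret $\sqrt T$. Otherwise the order is at least three, and balancing $T\delta^3$ against $\delta^{-2}$ gives $T^{2/5}$.

Our results concern the dependence on $T$. The constants can be very large, and we make no claim of computational efficiency.

## 5 Regret Lower Bounds

**Proposition 2.** Every class satisfies $\mathfrak R^\star(T)\ge c\Lambda(T)-C$.

**Theorem 4.** If the class is not solvable, then $\mathfrak R^\star(T)\ge cT-C$. If it has a kink, then $\mathfrak R^\star(T)\ge c\sqrt T-C$.

To attain every exponent we use the *two-coin environment*, with $\mathcal O=\{0,+1,-1\}$, $\mathcal A=\{1,2\}$ and $L(o,a)=(o,a)$. It starts at observation $0$, where each action tosses a coin and leads to $\pm1$. The outcome has mean $x$ under action 1 and mean $y$ under action 2. From $\pm1$, both actions return to $0$. The only unknown is $(x,y)\in[-\frac12,\frac12]^2$.

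**Theorem 5.** For every $\alpha\in\mathcal E$ there is a known deterministic RM for which the two-coin environment has exponent $\alpha$.

The machine lets the agent experiment without reward until it commits irreversibly to a sign $u$. It then repeatedly offers a bet whose mean payoff is proportional to $x^j(uy-x^k)^m$. The exponent is $2/(2+m+j/k)$ for the values of $m,j,k$ given in Appendix E.

## 6 Conclusion

We determined the possible regret exponents of MDPRMs without a connectivity assumption. They are $1$ and the rationals in $[0,\frac25]\cup[\frac12,\frac23]$. The exact logarithmic factors and the complexity of computing $\alpha$ remain open, as does the classification when nonzero probabilities may be arbitrarily small.

## References

- G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.
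- T. Bewley, E. Kohlberg. The asymptotic theory of stochastic games. *Math. Oper. Res.*, 1976.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- H. Bourel, A. Jonsson, O.-A. Maillard, M. S. Talebi. Exploration in reward machines with low regret. *AISTATS*, 2023.
- H. Bourel, A. Jonsson, O.-A. Maillard, C. Ma, M. S. Talebi. Provably efficient exploration in reward machines with low regret. arXiv:2412.19194, 2024.
- K. Chatterjee, L. Doyen, J.-F. Raskin, O. Sankur. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960, 2025.
- L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford, 1997.
- T. Dohmen et al. Inferring probabilistic reward machines from non-Markovian reward signals for reinforcement learning. *ICAPS*, 2022.
- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
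- R. Fruit, M. Pirotta, A. Lazaric. Near optimal exploration-exploitation in non-communicating Markov decision processes. *NeurIPS*, 2018.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- J. Křetínský, G. Pérez, J.-F. Raskin. Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. *CONCUR*, 2018.
- T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.
- X. Lin, X. Zhang. Efficient reinforcement learning in probabilistic reward machines. arXiv:2408.10381, 2024.
- Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.
- E. Mossel, Y. Peres. New coins from old: computing with unknown bias. *Combinatorica*, 2005.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.
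- B. Plaut et al. Safe learning under irreversible dynamics via asking for help. arXiv:2502.14043, 2025.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- J.-F. Raskin, O. Sankur. Multiple-environment Markov decision processes. *FSTTCS*, 2014.
- R. Toro Icarte, T. Klassen, R. Valenzano, S. McIlraith. Reward machines: exploiting reward function structure in reinforcement learning. *JAIR*, 2022.
- G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

## Appendix A. Preliminary Lemmas

### A.1 Proof of Lemma 1

Consider a Markov chain $M$ on at most $S+1$ states, with nonzero probabilities at least $\kappa$. Let $|f|\le1$ be a reward function with gain $\bar f$. Choose one state in each recurrent class. The expected time to hit a chosen state is at most $S\kappa^{-S}$.

Let $v(s)$ be the expected sum of $f-\bar f$ before that time. Then $f-\bar f=v-Mv$. At a chosen state this holds because the expected sum over a return cycle is zero. With $H=4S\kappa^{-S}$ we have $|v|\le H/2$. Telescoping gives (c), and also shows that the $\gamma$-discounted value is within $H$ of $\bar f/(1-\gamma)$.

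For (a), the inequality $\Gamma_z\ge0$ is the first multichain optimality equation. Give each pair $z=(s,a)$ the reward $r(z)-g_\theta(s)$, and add a zero-reward action leading to a zero-reward absorbing state. Every recurrent class now has nonpositive gain. The optimal discounted value $v_\gamma$ therefore lies in $[0,H]$, and it satisfies
$$v_\gamma(s)\ge r(z)-g_\theta(s)+\gamma P_\theta(\cdot|z)\,v_\gamma.$$
A limit point as $\gamma\uparrow1$ solves the inequalities defining $h_\theta$. The pointwise infimum of all solutions is again a solution, which proves (a).

For (b), we have $G(\theta)-\mathbb E\,g_\theta(s_t)=\mathbb E\sum_{t'<t}\Gamma_{z_{t'}}$ and
$$
\mathbb E\sum_{t\le T}\Delta_{z_t}=\mathbb E\sum_{t\le T}\big(g_\theta(s_t)-r_t\big)+h_\theta(s_1)-\mathbb E\,h_\theta(s_{T+1}).
$$
Sum the first identity over $t$ and combine it with the second.

For (d), let $\mu$ be the stationary distribution of $K$. Its entries are at least $\kappa^S/S$. Stationarity gives $\sum\mu_z\Gamma_z=0$, so $\Gamma_z=0$ on $K$. Thus $g_\theta$ is harmonic on $K$, and hence constant there. Averaging the definition of $\Delta_z$ under $\mu$ gives the formula. ∎

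### A.2 Proof of Lemma 2

The map $W_k\mapsto W_{k+1}$ is monotone, so the sets decrease. Closure under smaller boxes follows from the definition.

Say that a position has *rank* $k$ if it lies in $W_{k-1}\setminus W_k$. If $(s,B)$ has rank $k\ge2$, then some $(s,B')$ with $B'\subseteq B$ has a $W_{k-2}$-plan but no $W_{k-1}$-plan. Some pair in that plan therefore leads to a position of rank $k-1$ whose box is contained in $B$.

Iterating gives positions $(s^j,B^j)$ of rank $j$, for $j=k,\dots,1$, with $B^k\supseteq\dots\supseteq B^1$. Suppose $s^i=s^j$ with $i>j$. Then $(s^i,B^i)\in W_j$, so $(s^j,B^j)\in W_j$, a contradiction. The states are thus distinct, and $k\le S$. ∎

### A.3 Frequently Played Pairs

The next lemma is a quantitative form of the end-component theorem of de Alfaro (1997). Stopping at time $t$ may depend on $z_t$.

**Lemma 3.** Run any algorithm on a kernel on $\mathcal S$ whose nonzero probabilities are at least $\kappa$. Let $N_z$ be the expected number of plays of $z$ before a bounded stopping time. There is a constant $C_0$ such that each $z$ with $N_z>C_0$ belongs to a recurrent class $K$ with $\min_{y\in K}N_y\ge N_z/C_0$.

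*Proof.* Let $\xi=\kappa/(2Z)$ and $C_0=2\xi^{-Z}/\kappa$. One of the $Z$ intervals $[\xi^{i+1}N_z,\xi^iN_z)$, $0\le i<Z$, contains no value $N_y$. For this $i$ put $v=\xi^iN_z>2/\kappa$. Call $y$ *heavy* if $N_y\ge v$. All other pairs have $N_y<\xi v$.

Let $s$ be the state of $z$, and let $U$ be the set of states that cannot reach $s$ through heavy pairs. No heavy pair can leave $U$, so the expected number of exits from $U$ is at most $Z\xi v=\kappa v/2$. The expected number of entries is then at most $\kappa v/2+1<\kappa v$. Hence no heavy pair can enter $U$.

Choose $z$ at $s$. At every other state outside $U$, choose the first pair of a shortest heavy path to $s$. The chosen pairs reachable from $s$ form a recurrent class of heavy pairs. ∎

## Appendix B. Regret Analysis of SHRINK and FREEZE

### B.1 Facts Common to Both Algorithms

Fix the true model $\theta$ and its cell $\mathcal C=\prod_i\mathcal C_i$. A completed run is *bad* if one of its estimates errs by more than $\delta/4$. Until the first bad run ends, the following invariants hold.

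- In SHRINK, $\theta\in B$.
- In FREEZE, each frozen row lies in $\mathcal C_i$ within distance $\delta$ of the true row, and each other factor $B_i$ contains $\mathcal C_i$.

For the second invariant, the set from which a row is drawn contains the true row and has diameter at most $\delta<p$. It is therefore a nonempty relatively open subset of $\mathcal C_i$.

In both cases $B$ meets $\mathcal C$. So every observed transition is possible, and every sure transition has true probability at least $\kappa$.

*Bad runs are rare.* Split a run of prescribed length $n$ into blocks of $S$ steps, and fix $z\in K$. In each block, with conditional probability at least $\kappa^S$, either $z$ is played or the run has ended. By Azuma's inequality, the probability of completing the run with fewer than $cn$ plays of $z$ is at most $e^{-cn}$.

Apply Hoeffding's inequality with a union bound over coordinates and sample sizes. The run is bad with conditional probability at most $CTe^{-cn\delta^2}$, which is at most $T^{-3}$ when $C_1$ is large. So a bad run occurs with probability at most $T^{-2}$. Since $\sum_t\ell_{z_t}\le CT^2$, this event contributes at most $C$ to $\mathbb E\sum_t\ell_{z_t}$.

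*Episodes are few.* A transition that is not sure removes the value zero from the range of some coordinate. Such transitions therefore interrupt at most $d$ runs. Each episode reaches its loop, or the horizon, with conditional probability at least $\kappa^S$. If at most $J$ runs can be completed before a bad one, it follows that
$$
\mathbb E[\text{number of episodes begun before a bad run ends}]\le\kappa^{-S}(J+d+2).\tag{1}
$$

### B.2 Proof of Proposition 1

A run with $w_K=1/T$ is too long to be completed. Every completed run therefore has $\delta=\rho_K>T^{-1/2}$, and its update at least halves a width exceeding $T^{-1/2}$. So (1) holds with $J=d(1+\log_2T)$.

While $\theta\in B$, the path of an episode contributes at most $SR$ to $\sum_t\ell_{z_t}(\theta)$. Its run contributes at most $\lceil C_1w_K^{-1}\log T\rceil Rw_K\le CR\log T$. Lemma 1(b) and (1) now bound the regret by $CR\log^2T$. ∎

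### B.3 Technical Lemmas

Set $m=3$ if the class has no kink, and $m=1$ otherwise. Call a function on a cell *regular* if it is rational with a denominator that does not vanish on the cell.

On a cell, the recurrent classes of each policy are fixed. Stationary distributions and absorption probabilities solve nonsingular linear systems with polynomial coefficients. Hence $g^\pi_\theta(s)$ and $g^K_\theta$ are regular functions of $\theta$.

**Lemma 4.** Let $f$ be regular on a cell and equal to $G$ near an interior point $\tilde\theta$. Then $|G(\theta)-f(\theta)|\le C_f\|\theta-\tilde\theta\|^m$ throughout the cell, with $C_f$ independent of $\tilde\theta$.

*Proof.* Both functions are Lipschitz, which settles $m=1$.

Let $m=3$. Put $\theta(t)=\tilde\theta+t(\theta-\tilde\theta)$ and $\phi(t)=G(\theta(t))$ for $t\in[0,1]$. As a maximum of finitely many rational functions, $\phi$ has finitely many smooth pieces.

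At a breakpoint $t_0\in(0,1)$, let $e$ be the left piece minus the right piece. Then $e\ge0$ just left of $t_0$ and $e\le0$ just right of it. The point $\theta(t_0)$ is interior and there is no kink, so $e(t_0)=e'(t_0)=0$. The sign conditions then force $e''(t_0)=0$.

Thus $\phi(t)-f(\theta(t))$ is twice continuously differentiable and vanishes near $0$. Its third derivative is bounded piecewise by $C_f\|\theta-\tilde\theta\|^3$. Integrating three times proves the claim. ∎

We now transfer this estimate from the initial state to individual decisions. Fix a cell. A *decision* at a state $s$ is either a pair $z$ at $s$, with loss $\Gamma_z(\theta)$, or a recurrent class $K$ through $s$, with loss $g_\theta(s)-g^K_\theta$.

**Lemma 5.** Almost every $\tilde\theta$ in the cell has the following property. Suppose that $s$ is reachable from $s_1$ through pairs with $\Gamma(\tilde\theta)=0$, and that a decision at $s$ has loss zero at $\tilde\theta$. Then its loss at every $\theta$ in the cell is at most $C\|\theta-\tilde\theta\|^m$.

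*Proof.* A *test* consists of a simple path from $s_1$, a decision at its end, and a policy $\pi$. It follows the path, switching to $\pi$ if a transition deviates. At the end of the path it either plays the chosen pair and switches to $\pi$, or plays the chosen class forever.

There are finitely many tests. Their gains are regular and include every $g^\pi_\theta(s_1)$. Almost every $\tilde\theta$ is interior and is such that any two of these gains that agree at $\tilde\theta$ agree on the whole cell. Fix such a point.

Take the test formed by a simple path as in the hypothesis, the given decision, and a policy $\pi$ that is optimal at all states for $\tilde\theta$. Let $f$ be its gain. Telescoping $g_\theta$ along the path gives, for every $\theta$ in the cell,
$$
\begin{aligned}
G(\theta)-f(\theta)={}&\mathbb E_\theta\big[\text{sum of }\Gamma\text{ over the path steps played}\big]\\
&+\mathbb E_\theta\big[(g_\theta-g^\pi_\theta)\text{ at the switch to }\pi\text{, if any}\big]\\
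&+\mathbb P_\theta(\text{path completed})\cdot\mathrm{loss}(\theta).
\end{aligned}
$$
All three terms are nonnegative, and all vanish at $\tilde\theta$. Hence $f(\tilde\theta)=G(\tilde\theta)$.

By the choice of $\tilde\theta$, the gain of each policy is either identical to $f$ or strictly smaller at $\tilde\theta$. So $f=G$ near $\tilde\theta$. Lemma 4 gives $\kappa^S\,\mathrm{loss}(\theta)\le G(\theta)-f(\theta)\le C\|\theta-\tilde\theta\|^m$. ∎

### B.4 Proof of Theorem 2

For the analysis, after time $T$ draw each unfrozen row uniformly from the members of $\mathcal C_i$ within distance $\delta$ of the true row. Together with the frozen rows this defines a model $\tilde\theta$. If no run is bad, then $\tilde\theta\in\mathcal C$, $\|\tilde\theta-\theta\|\le\delta$, and $\tilde\theta$ belongs to every box held by the algorithm.

Until a bad run occurs, each row is drawn with a conditional density on $\mathcal C_i$ given the past. There are finitely many orders in which rows can be drawn. So the law of $\tilde\theta$, restricted to the event of no bad run, is absolutely continuous on $\mathcal C$. Lemma 5 therefore applies almost surely on this event.

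Every pair played is safe, so it has $\Gamma_z(\tilde\theta)=0$. The trajectory itself supplies the reachability that Lemma 5 requires. Consequently every pair played has $\Gamma_z(\theta)\le C\delta^m$.

By Lemma 1(d), a pair with $\Gamma_z(\theta)>0$ belongs to no recurrent class. By Lemma 3 it is played at most $C_0$ times in expectation. Therefore
$$
T\,\mathbb E\sum_t\Gamma_{z_t}(\theta)\le CT\delta^m+C.
$$

Suppose the algorithm enters a final run, with $\rho_K(B)=0$. Then $K$ is a recurrent class of the cell and has loss zero at $\tilde\theta$. Lemmas 5 and 1(d) give $\Delta_z(\theta)\le C\delta^m$ on $K$.

Every other completed run freezes a row, so (1) holds with $J=d$. The expected time spent outside the final run is thus at most $C\delta^{-2}\log T$. Lemma 1(b) gives
$$
\mathfrak R_\theta\le C\big(\delta^{-2}\log T+T\delta^m\big).
$$
Substituting the two values of $\delta$ proves the theorem. ∎

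## Appendix C. Regret Lower Bounds

### C.1 Proof of Proposition 2

By adjusting $C$, we may assume that $T$ is large. Fix a budget $R$ and let $n=\lfloor T/(2S)\rfloor$.

**Claim.** For each $k\le S$ there are constants $f_k\geq 1$ and $\varepsilon_k\in(0,1]$ with the following property. If $(s,B)\notin W_k$, there is a set $F\subseteq B$ of at most $f_k$ models such that every algorithm started at $s$ satisfies
$$
D:=\sum_{\theta\in F}\mathbb E_\theta\sum_{t\le kn}\ell_{z_t}(\theta)\ge\varepsilon_kR .
$$

The claim implies the proposition. If $\Lambda(T)\ge2$, apply it with $R=\Lambda(T)/2$ and $k=S$. Since $Sn\le T/2$, Lemma 1(b) gives $\mathfrak R^\star(T)\ge\varepsilon_SR/(2f_S)-H$. If $\Lambda(T)<2$, use $\mathfrak R^\star(T)\ge-H$.

We prove the claim by induction. It is vacuous for $k=0$, with $f_0=\varepsilon_0=1$. For $k\ge1$, pass to a smaller box so that $(s,B)$ has no $W_{k-1}$-plan. Below, admissible means $W_{k-1}$-admissible.

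**Step 1: the models.** Let $U$ be the set of states reachable from $s$ by sure transitions of admissible pairs. Let $Y$ be the set of admissible pairs at states of $U$ that have a sure transition.

No loop $K\subseteq Y$ is cheap. For each such loop choose $\theta_K\in B$ with $\max_{z\in K}\ell_z(\theta_K)>Rw_K$.

Each pair $z\notin Y$ at a state of $U$ satisfies one of the following.

- (i) Some $\theta_z\in B$ has $\ell_z(\theta_z)>\kappa R$.
- (ii) Some possible transition $z\to s_z$ has $(s_z,B[z,s_z])\notin W_{k-1}$.

This is immediate if $z$ is not admissible. Otherwise $z$ has no sure transition. Then $\{z\}$ is a loop that is not cheap, and $\rho_z\ge p$, which gives (i).

In case (ii), induction provides a set $F_z\subseteq B[z,s_z]$. Let $F$ consist of all the $\theta_K$, all the $\theta_z$, and the members of all the $F_z$. We may take $f_k=2^Z+Zf_{k-1}$.

**Step 2: a reference process.** Fix $\theta_0\in B$. For $z\in Y$, let $\bar P(\cdot|z)$ be $P_{\theta_0}(\cdot|z)$ conditioned on the sure transitions. For every $\theta\in B$,
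$$
\mathrm{KL}\big(\bar P(\cdot|z)\,\|\,P_\theta(\cdot|z)\big)\le C\rho_z^2.\tag{2}
$$
If $\rho_z<p$, the conditioning has no effect and the $\chi^2$ bound gives $4S\rho_z^2/\kappa$. If $\rho_z\ge p$, the divergence is at most $\log(1/\kappa)$.

Run the algorithm on $\bar P$, with law $\bar{\mathbb P}$. The likelihood ratio of model $\theta$ on the history through $z_t$ is
$$
X^\theta_t=\prod_{t'<t}\frac{P_\theta(s_{t'+1}|z_{t'})}{\bar P(s_{t'+1}|z_{t'})}.
$$
Let $\lambda,\eta\in(0,1)$ be constants chosen below. Let $\zeta$ be the first time $t$ at which $t=n$, or $z_t\notin Y$, or $X_t^\theta<\lambda$ for some $\theta\in F$. Let $N_z$ be the expected number of plays of $z$ before $\zeta$ under $\bar{\mathbb P}$.

**Step 3: the algorithm leaves $Y$.** Suppose $D\le\lambda\eta R$. All likelihood ratios are at least $\lambda$ before $\zeta$, so $D\ge\lambda\sum_zN_z\ell_z(\theta_K)$ for every loop $K\subseteq Y$. Hence $\min_{z\in K}N_z\le\eta/w_K$. The recurrent classes of $\bar P$ are exactly these loops, so Lemma 3 gives
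$$
N_z\le C_0\Big(1+\frac{\eta}{\max\{\rho_z^2,1/T\}}\Big).\tag{3}
$$
In particular $\bar{\mathbb E}[\zeta-1]\le C_0Z(1+\eta T)$. Take $\eta=1/(32SC_0Z)$. Markov's inequality gives $\bar{\mathbb P}(\zeta=n)\le\frac14$ for large $T$.

By (2), (3) and the chain rule, $\bar{\mathbb E}[-\log X_\zeta^\theta]\le C_2$, where $C_2$ does not depend on $\lambda$. Also $\bar{\mathbb E}(\log X^\theta_\zeta)_+\le\bar{\mathbb E}X^\theta_\zeta\le1$. Therefore
$$
\bar{\mathbb P}(X^\theta_\zeta<\lambda)\le\frac{C_2+1}{\log(1/\lambda)}\le\frac1{4f_k}
$$
for a small enough constant $\lambda$. It follows that, for some $z\notin Y$ at a state of $U$, the event
$$
E=\{\zeta<n,\ z_\zeta=z,\ X^\theta_\zeta\ge\lambda\text{ for all }\theta\in F\}
$$
has $\bar{\mathbb P}(E)\ge1/(2Z)$.

**Step 4: the cost of leaving.** On $E$, the law of the history through $z_\zeta$ under each $\theta\in F$ dominates $\lambda\bar{\mathbb P}$. In case (i), this gives $D\ge\lambda\kappa R/(2Z)$.

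In case (ii), each model of $F_z$ next moves to $s_z$ with probability at least $\kappa$. Given the history, the continuation is an algorithm started at $s_z$. It is the same algorithm in all these models, and at least $(k-1)n$ steps remain. Induction gives $D\ge\lambda\kappa\varepsilon_{k-1}R/(2Z)$.

The claim follows with $\varepsilon_k=\lambda\min\{\eta,\kappa\varepsilon_{k-1}/(2Z)\}$. ∎

### C.2 Proof of Theorem 4

By Proposition 2, it suffices to bound $\Lambda(T)$ from below.

**Classes that are not solvable.** Write $W^{\mathrm{ex}}_k$ for the sets of the exact rule. We show by induction that, for each $(s,B)\notin W^{\mathrm{ex}}_k$, there is $\varepsilon>0$ such that $(s,B)\notin W_k$ whenever $R\le\varepsilon T$.

Choose $B'\subseteq B$ such that $(s,B')$ has no $W^{\mathrm{ex}}_{k-1}$-plan. Take $\varepsilon$ smaller than every nonzero number among $\sup_{B'}\Gamma_z$ and $\sup_{B'}\Delta_z$. Take it also smaller than the values provided by induction for the finitely many positions $(s',B'[z,s'])\notin W^{\mathrm{ex}}_{k-1}$.

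Let $R\le\varepsilon T$. A pair that is admissible on $B'$ under the budget rule is then admissible under the exact rule. A cheap loop with $\rho_K=0$ has $\Delta_z\le R/T\le\varepsilon$, so $\Delta_z$ vanishes on $B'$. Every budget plan at $(s,B')$ would thus be an exact plan, so none exists. Taking $k=S$ gives $\Lambda(T)\ge\varepsilon T$.

**Classes with a kink.** At a kink $\theta_0$, two policies that are optimal from $s_1$ have gains with different derivatives along some unit direction $e$. Put $\epsilon=1/(2\sqrt T)$ and $\theta_\pm=\theta_0\pm\epsilon e$. For large $T$,
$$
G(\theta_+)+G(\theta_-)-2G(\theta_0)\ge c\epsilon.\tag{4}
$$
Let $B$ be the box of radius $\epsilon$ around $\theta_0$. On $B$, every possible transition is sure and every loop has $w_K=1/T$.

Suppose $(s_1,\Theta)$ is winning with budget $R$. Then $U=\{s:(s,B)\in W\}$ contains $s_1$, and admissible pairs lead only to states of $U$. Let $U_0$ be the set of states of cheap loops made of admissible pairs. Define a policy $\pi$ that plays a pair of such a loop on $U_0$. Elsewhere on $U$ it plays the first pair of a shortest admissible path to $U_0$.

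In every model of $B$, this policy reaches $U_0$ in expected time at most $C$ and stays there. Hence $\mathbb E\sum_{t\le T}\ell_{z_t}\le CR$. By Lemma 1(b,c), the regular function $f(\theta)=g^\pi_\theta(s_1)$ satisfies $0\le G-f\le CR/T$ on $B$.

The left side of (4) is therefore at most $C\epsilon^2+CR/T$. This forces $R\ge c\sqrt T$ for large $T$. ∎

## Appendix D. Proofs of the Classification Results

### D.1 Proof of Theorem 1

We use two standard facts of real algebraic geometry (see Bochnak et al., 1998).

- A set defined by a first-order formula over the real ordered field is semialgebraic, and sentences with rational coefficients are decidable (Tarski–Seidenberg).
- A semialgebraic function $f:[2,\infty)\to[1,\infty)$ satisfies $f(T)/T^\alpha\to a$ for some $a>0$ and rational $\alpha\ge0$ (Puiseux expansion).

The set $\Theta$ is semialgebraic. So is the function $g_\theta$, which is a finite maximum of rational functions on each cell. So is $h_\theta$, the least solution of a system of inequalities.

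A box is described by $2d$ real numbers, and there are finitely many simple paths and sets of pairs. By induction, membership in $W_k$ is a first-order condition on the box, $R$ and $T$, where $T$ is treated as a real variable. Since $W=W_S$, the function $\Lambda$ is semialgebraic. Hence $\Lambda(T)$ is of order $T^\alpha$ for a rational $\alpha\ge0$.

Propositions 1 and 2 give the two-sided bound, and $\alpha\le1$ because regret is at most $T$. Theorems 2 and 4 give the three cases.

Finally, suppose the data are rational. For integers $j\ge0$ and $k\ge1$, the following sentence is decidable: there is $a>0$ such that $aT^j\le\Lambda(T)^k\le T^j/a$ for all large $T$. It holds exactly when $\alpha=j/k$. Enumerating the pairs $(j,k)$ computes $\alpha$. ∎

### D.2 Proof of Theorem 3

Every model has diameter at most $S\kappa^{-S}$. UCRL2 has expected regret $O(DS\sqrt{|\mathcal A|T\log T})$ in MDPs of diameter $D$ (Jaksch et al., 2010), so $\alpha\le\frac12$. If there is a kink, Theorem 4 gives equality.

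Suppose there is no kink. We show that every position has a $W_0$-plan once $R$ is a large constant. Then $W_1=W_0$, so $\Lambda$ is bounded and $\alpha=0$. Since $\Gamma\equiv0$, all pairs are safe for $R\ge H+1$.

Fix $(s,B)$. In the graph of sure transitions, let $U$ be a closed strongly connected component reachable from $s$. Every pair at a state of $U$ lies in a loop, by the construction that ends the proof of Lemma 3. If one of these pairs has $\rho_z\ge p$, its loop is cheap for $R\ge(H+1)/p^2$.

Otherwise $U$ is closed in every model of $B$, so $U=\mathcal S$. Then $B$ lies in one cell, all loops are reachable, and $G(\theta)=\max_Kg^K_\theta$ on that cell.

Let $B^+$ be the set of models of the cell at distance less than $T^{-1/2}$ from $B$. It is a product over the rows. Let $\mathcal K$ be the family of loops whose gain equals $G$ on some nonempty open subset of $B^+$. The finitely many closed sets $\{g^K=G\}$ cover $B^+$, so the union of their interiors is dense in it. Thus $G=\max_{K\in\mathcal K}g^K$ on $B^+$, and there $G$ depends only on rows used by members of $\mathcal K$.

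Choose $K\in\mathcal K$ with the largest $\rho_K(B)$, and an interior point $\tilde\theta\in B^+$ near which $g^K=G$. Given $\theta\in B$, let $\theta'\in B^+$ agree with $\theta$ on the rows used by $\mathcal K$ and with $\tilde\theta$ elsewhere. Lemma 4 gives
$$
G(\theta)-g^K_\theta=G(\theta')-g^K_{\theta'}\le C\big(\rho_K+T^{-1/2}\big)^3\le Cw_K .
$$
By Lemma 1(d), $K$ is cheap for a constant budget. ∎

## Appendix E. Proof of Theorem 5

Fix even integers $j\ge0$ and $k\ge2$. Let either $m=3$, or $m=1$ and $j\le k$. Put
$$
\beta=m+j/k,\qquad\alpha=2/(2+\beta).
$$
The case $m=1$ gives every rational $\alpha\in[\frac12,\frac23]$. The case $m=3$ gives every rational $\alpha\in(0,\frac25]$.

**The machine.** It pays zero until the agent plays action 2 at an observation $u\in\{\pm1\}$. It stores $u$ forever, and then runs rounds of $n_0=2(j+mk+m+1)$ steps.

A round begins with one toss that is ignored. The action at the following step declares a bet $b\in\{0,1\}$. The agent must then toss the first coin $j+mk$ times and the second coin $m$ times, in that order. A violation leads to an absorbing state with reward zero.

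The machine reads the outcomes from the labels. Call them $X_i$ and $X_{l,i}$ for the first coin, and $Y_l$ for the second. Each step of the round pays $\frac12$, except the last, which pays $(1+b\widehat F)/2$, where
$$
\widehat F=\prod_{i=1}^jX_i\cdot\prod_{l=1}^m\frac{uY_l-\prod_{i=1}^kX_{l,i}}2\in[-1,1].
$$
This is a finite deterministic RM. By independence, $\mathbb E\widehat F=2^{-m}x^j(uy-x^k)^m$. Since $j,k$ are even and $m$ is odd,
$$
G=\frac12+\frac{x^j(|y|-x^k)_+^m}{2^{m+1}n_0}.
$$
Committing to the sign of $y$ preserves this gain, and the opposite sign leaves gain $\frac12$. The difference is nonzero only when $x^k<|y|$, so it is at most $|y|^\beta$.

**Upper bound.** Toss the second coin $n=\lceil T^\alpha\rceil$ times and commit to the empirical sign. Waiting for the matching observation takes constant expected time. The sign is wrong with probability at most $e^{-ny^2/2}$. This phase and its decision therefore cost at most
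$$
Cn+T\sup_y|y|^\beta e^{-ny^2/2}\le C\big(n+Tn^{-\beta/2}\big)\le CT^\alpha .
$$
After $i$ rounds, estimate each mean from one toss per round, and bet exactly when $u\hat y>\hat x^k$. Put $v=|uy-x^k|$. By Hoeffding's inequality the choice is wrong with probability at most $4e^{-iv^2/(8k^2)}$, and a wrong choice costs at most $v^m$.

The bets thus cost at most $C\sum_{i\le T}i^{-m/2}$. This is bounded for $m=3$, and is at most $C\sqrt T\le CT^\alpha$ for $m=1$.

**Lower bound.** For large $T$, put $\rho=T^{-\alpha/2}$ and consider the two models with $x=(\rho/2)^{1/k}$ and $y=\pm\rho$. In both, $G-\frac12\ge c\rho^\beta$.

Each step contributes at most $3\rho^2$ to the KL divergence between them. By Pinsker's inequality, their laws over the first $n=\lfloor1/(6\rho^2)\rfloor$ steps are within total variation distance $\frac12$. So in one of the two models, the agent commits to the correct sign within $n$ steps with probability at most $\frac34$.

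If it has not committed by then, it has lost at least $n/2$. If it has committed wrongly, it loses at least $cT\rho^\beta-C$ in expectation. By Lemma 1, later play recovers at most a constant. The regret is therefore at least
$$
\tfrac14\min\{n/2,\ cT\rho^\beta\}-C\ge cT^\alpha-C .
$$

**The exponents $0$ and $1$.** A machine with constant reward has exponent $0$. For exponent $1$, take $m=1$, $j=0$, $k=2$, and let the very first action fix $u$. In one of the models $x=0$, $y=\pm\frac12$, the sign is wrong with probability at least $\frac12$, which costs a constant per step. ∎
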